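\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\xdag}{x^\dagger}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Optimal worst-case conditioning of\\ data-consistent regularization for linear\\ inverse problems with quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
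\maketitle

\begin{abstract}
Let $A$ be a linear operator from $\ell^2$ to a Hilbert space with $\|A\|\le1$, and let $\xdag\in\ell^1$ solve $Ax=y$. A variational inequality with a concave index function $\varphi$ is known to yield the $\ell^1$-error $\mathcal O(\varphi(\delta))$ at noise level $\delta$. Under this inequality we study the condition number of a reconstruction method, that is, its Lipschitz constant into $\ell^1$ on the set of data compatible with $\xdag$. Put $\Gamma=\varphi(\delta)/\delta$ and suppose that $\Gamma\to\infty$ as $\delta\to0$. We replace the quadratic term of the elastic net by a term of entropy type. The resulting Tikhonov method has error $\mathcal O(\varphi(\delta))$, residual at most $3\delta$, finitely supported output and condition number $\mathcal O(\Gamma\sqrt{\log\Gamma})$. For H\"older functions $\varphi$ this is achieved by an averaged discrepancy principle that does not use $\varphi$. The order $\Gamma\sqrt{\log\Gamma}$ is optimal, in the worst case over operators and solutions obeying the inequality, among all methods with residual at most a fixed multiple of $\delta$. The two classical methods miss this order. On an example with power-type decay, every parameter choice that attains the rate leaves the elastic net with a condition number of order at least $\Gamma^2$, and $\ell^1$-regularization with an infinite one.
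\end{abstract}

\noindent{\bf MSC2020 subject classification:} 65J20, 47A52, 49K40

\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, quasi-sparse solutions, elastic-net regularization, $\ell^1$-regularization, variational inequalities, Lipschitz stability, discrepancy principle.

\section{Introduction}\label{s1}

This paper deals with the linear operator equation
\begin{equation}\label{eq:opeq}
Ax=y,\qquad x\in\ell^2,\quad y\in Y,
\end{equation}
where $Y$ is a real Hilbert space and $A:\ell^2\to Y$ is bounded and scaled so that $\|A\|\le1$. We have ill-posed equations in mind. The solution $\xdag$ is \emph{quasi-sparse}: it belongs to $\ell^1$, but may have infinitely many nonzero components. It has to be recovered from an unspecified element of the ball
\[
B_\delta(\xdag):=\{y\in Y:\ \|y-A\xdag\|\le\delta\}.
\]
Two standard methods are obtained from the problem
\begin{equation}\label{eq:en}
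\frac12\|Ax-y\|^2+\alpha\|x\|_1+\frac\beta2\|x\|_2^2\to\min,\qquad x\in\ell^1,
\end{equation}
with $\alpha>0$. The choice $\beta=0$ is $\ell^1$-regularization, and $\beta>0$ gives the elastic net \cite{ZH05,JLS09}.

Burger, Flemming and Hofmann \cite{BFH13} derived a rate $\mathcal O(\varphi(\delta))$ for the $\ell^1$-error of $\ell^1$-regularization from a variational inequality. Flemming and Gerth \cite{FG18} showed that such an inequality holds for every injective operator, and Miller and Hohage \cite{MH21} proved converse results under two-sided bounds on $A$. Chen, Hofmann and Zou \cite{CHZ17}, whose work is our starting point, compared the two methods. Their rate function for the elastic net is the one for $\ell^1$-regularization plus a further term, so it cannot show what is gained by the second penalty.

The usual argument for that penalty is stability, in particular when columns of $A$ are strongly correlated \cite{ZH05,JLS09}. An error bound does not capture this property, since it allows two almost identical measurements to produce reconstructions a distance $\varphi(\delta)$ apart. For a reconstruction map $S_\delta$ we therefore study the \emph{condition number}
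\begin{equation}\label{eq:cond}
\cond(S_\delta,\xdag):=\sup\left\{\frac{\|S_\delta(y)-S_\delta(y')\|_1}{\|y-y'\|}:\ y,y'\in B_\delta(\xdag),\ y\ne y'\right\},
\end{equation}
which uses the same norms as the error bounds. The natural benchmark is the ratio $\Gamma=\varphi(\delta)/\delta$ of error bound and noise level. We ask how close the elastic net comes to this benchmark, and how close any method can come that fits the data up to a multiple of $\delta$, as methods based on a discrepancy principle do. We call such methods \emph{data-consistent}.

Our main result is that the answer to the second question is $\Gamma\sqrt{\log\Gamma}$, up to constants, for large $\Gamma$ and in the worst case over operators and solutions satisfying the variational inequality (Corollary~\ref{cor:minimax}). The upper bound is attained by a convex, separable and sparsity-promoting penalty, which we call the \emph{logarithmic elastic net} (Theorem~\ref{thm:main}). It requires nothing beyond the inequality that gives the convergence rate. The lower bound applies to arbitrary maps that are data-consistent on the whole solution class (Theorem~\ref{thm:lower}).

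We answer the first question under the power-type hypotheses of \cite{BFH13,CHZ17} (Assumption~\ref{ass:power}), which give $\varphi(t)=Ct^\kappa$ with $0<\kappa<1$. For $\kappa\ne1/2$ and data-consistent parameter choices, the best worst-case condition numbers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
$\ell^1$-regularization & $\infty$\\
elastic net with fixed weight $\alpha/\beta$ & of exact order $\Gamma\,\delta^{-(1-\kappa/2)}$\\
elastic net with both parameters free & of exact order $\Gamma\max\{\Gamma,\delta^{-1/2}\}$\\
logarithmic elastic net & $\mathcal O(\Gamma\sqrt{\log\Gamma})$\\
\hline
\end{tabular}
\end{center}
Thus the quadratic term does make the condition number finite, but in the worst case it at least squares the benchmark.

Lipschitz continuity of regularized solutions has been studied before. For $\ell^1$-penalties in finite dimensions we refer to \cite{BBH23,BIJMN26}, where the constants depend on the particular matrix, for instance through its submatrices. The estimates of \cite{PNU23} for $\ell^p$-penalties blow up as $p\to1$. The instability caused by duplicated features is known in learning theory \cite{XCM12}. In \cite{CDPW22}, Lipschitz decoders for compressed sensing are obtained from extension theorems under the restricted isometry property. Extension theorems also apply here, and they remove the logarithm if data consistency is given up (Proposition~\ref{pro:ext}). To our knowledge, the optimal conditioning of data-consistent methods has not been determined before.

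Entropy has long been used to obtain strong convexity in $\ell^1$ or $L^1$; see \cite{Egg93} for ill-posed problems. Koltchinskii \cite{Kol09a,Kol09b} used entropy, and $\ell^p$-penalties with $p$ close to one, as substitutes for the $\ell^1$-norm in sparse estimation. Our penalty builds on this idea. The new step is Lemma~\ref{lem:key}: a symmetrized variational inequality shows that the relevant modulus of convexity is governed by the \emph{error} of the regularized solutions rather than by their norm.

Section~\ref{s2} collects the assumptions. In section~\ref{s3} we introduce the penalty and two parameter choices, and prove the upper bounds. Section~\ref{s4} treats $\ell^1$-regularization and the elastic net, and section~\ref{s5} contains the lower bound for all data-consistent methods.

\section{Problem setting and basic assumptions}\label{s2}

We write $\|\cdot\|_p$ for the norm of $\ell^p$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $Y$. The unit sequences are $e^{(k)}$, the set of finitely supported sequences is $\ell^0$, and $t_+=\max\{t,0\}$. By an \emph{index function} we mean a continuous, concave and nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Then $\Gamma=\Gamma(\delta):=\varphi(\delta)/\delta$ is nonincreasing in $\delta$, and
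\begin{equation}\label{eq:concave}
\varphi(t)\le\Gamma(\delta)\max\{\delta,t\}\qquad\mbox{for all } t\ge0.
\end{equation}

\begin{assumption}\label{ass:basic}
\begin{itemize}\item[]
\item[(a)] The operator $A:\ell^2\to Y$ is linear with $\|A\|\le1$.
\item[(b)] For some $0<\lambda\le1$ and some index function $\varphi$, the element $\xdag\in\ell^1$ satisfies
\begin{equation}\label{eq:vi}
\lambda\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|A(x-\xdag)\|)\qquad\mbox{for all } x\in\ell^1.
\end{equation}
\end{itemize}
\end{assumption}

The set of all $\xdag\in\ell^1$ satisfying \eqref{eq:vi} is denoted by $\M_\lambda(A,\varphi)$.

\begin{remark}\label{rem:FG}
If $A$ is injective, then for every $\xdag\in\ell^1$ and every $0<\lambda<1$ there is an index function for which \eqref{eq:vi} holds \cite[Corollaries~10 and~11 of the arXiv version]{FG18}. So Assumption~\ref{ass:basic} with $\lambda=1/2$ covers, after scaling, all injective problems with quasi-sparse solutions. Injectivity itself is not used in section~\ref{s3}.
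\end{remark}

The comparison in section~\ref{s4} takes place under the hypotheses that give H\"older rates in \cite{BFH13,CHZ17}.

\begin{assumption}\label{ass:power}
\begin{itemize}\item[]
\item[(a)] We have $\|A\|\le1$, and for each $k\in\N$ there is $f^{(k)}\in Y$ with $e^{(k)}=A^*f^{(k)}$.
\item[(b)] There are $\mu>0$, $\nu\ge1$ and $K_1,K_2>0$ such that
\[
\sum_{k>n}|\xdag_k|\le K_1n^{-\mu},\qquad\sum_{k\le n}\|f^{(k)}\|\le K_2n^\nu\qquad\mbox{for all } n\ge1.
\]
\end{itemize}
\end{assumption}

The condition $\nu\ge1$ is no restriction, because $\|f^{(k)}\|\ge1$. We put $\kappa:=\mu/(\mu+\nu)$. The next statement is essentially \cite[Theorem~5.2]{BFH13}, and we include its short proof.

\begin{proposition}\label{pro:vi}
Under Assumption~\ref{ass:power}(a), all $\xdag,h\in\ell^1$ satisfy
\begin{equation}\label{eq:bfh}
\|h\|_1\le\|\xdag+h\|_1-\|\xdag\|_1+2\sum_k\min\{|\xdag_k|,\|f^{(k)}\|\,\|Ah\|\}.
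\end{equation}
If (b) holds as well, then \eqref{eq:vi} is valid with $\lambda=1$ and $\varphi(t)=Ct^\kappa$ for some $C>0$.
\end{proposition}

\begin{proof}
For \eqref{eq:bfh}, combine $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$ with $h_k=\langle f^{(k)},Ah\rangle$. Let $t=\|Ah\|$. The sum in \eqref{eq:bfh} is at most $K_1n^{-\mu}+K_2n^\nu t$, and for $0<t\le1$ we take $n=\lceil t^{-1/(\mu+\nu)}\rceil$. For $t>1$ we bound the sum by $\|\xdag\|_1$.
\end{proof}

\begin{definition}
A \emph{method} at noise level $\delta$ is any map $S_\delta:Y\to\ell^1$. It is \emph{$\tau$-consistent} at $\xdag$ if
\[
\|AS_\delta(y)-y\|\le\tau\delta\qquad\mbox{for all } y\in B_\delta(\xdag),
\]
and it is $\tau$-consistent on a set if this holds at each element of the set.
\end{definition}

\section{Condition numbers under variational inequalities}\label{s3}

In this section Assumption~\ref{ass:basic} is in force. We fix $\delta>0$ and a number $\rho$ such that
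\begin{equation}\label{eq:rho}
\delta\le\varphi(\delta)\qquad\mbox{and}\qquad\rho\ge400\,\lambda^{-2}\varphi(\delta).
\end{equation}
The first condition can always be arranged by passing to $\varphi(t)+t$. The second holds with $\rho=1$ for all small $\delta$. Put
\[
\varepsilon:=\delta^2/\rho,\qquad\Lambda:=\log(\rho/\varepsilon)=2\log(\rho/\delta)\ge2\log(400\Gamma).
\]
The penalty of the logarithmic elastic net is
\begin{equation}\label{eq:pen}
\mathcal R(x):=\|x\|_1+\frac\lambda2\sum_kq(x_k),\qquad
q(t):=\frac1\Lambda\int_0^{|t|}\log\frac{1+u/\varepsilon}{1+u/\rho}\,du.
\end{equation}
The function $q$ is nearly quadratic for $|t|\ll\varepsilon$, behaves like an entropy between $\varepsilon$ and $\rho$, and grows linearly beyond $\rho$. It is even and twice continuously differentiable, $|q'|\le1$, and
\[
q''(t)=\frac{\rho-\varepsilon}{\Lambda(|t|+\varepsilon)(|t|+\rho)}
\]
is positive and decreasing in $|t|$. Since $\varepsilon\le\rho/2$,
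\begin{equation}\label{eq:q2}
q''(t)\ge\frac1{4\Lambda(|t|+\varepsilon)}\qquad\mbox{for } |t|\le\rho.
\end{equation}
As a functional on $\ell^2$ with domain $\ell^1$, $\mathcal R$ is strictly convex, coercive and weakly lower semi-continuous. Hence for $\alpha>0$ and $y\in Y$ the problem
\begin{equation}\label{eq:tik}
\frac12\|Ax-y\|^2+\alpha\mathcal R(x)\to\min,\qquad x\in\ell^1,
\end{equation}
has a unique solution $x_\alpha(y)$. We write $s_\alpha(y):=\|Ax_\alpha(y)-y\|$ for its residual and consider two ways of choosing the parameter.

\begin{itemize}
\item[APC:] The \emph{a priori choice} is $S_\delta(y):=x_\alpha(y)$ with $\alpha=\delta^2/\varphi(\delta)$.

\item[ADP:] For the \emph{averaged discrepancy principle}, put $\alpha_j:=2^{-j}\delta$ and
\[
\theta_j(y):=\min\{1,(s_{\alpha_j}(y)/\delta-2)_+\}\quad(j\ge0),\qquad\theta_{-1}(y):=1,
\]
and define
\begin{equation}\label{eq:adp}
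S_\delta(y):=\sum_{j\ge0}\big(\theta_{j-1}(y)-\theta_j(y)\big)\,x_{\alpha_j}(y).
\end{equation}
As in the sequential discrepancy principle \cite{AHM14,HM12}, one halves $\alpha$ until the residual is at most $2\delta$. Returning only the last minimizer would produce jumps, so we return a convex combination of those with residual below $3\delta$. We shall see that the procedure stops for all $y\in B_\delta(\xdag)$. For data on which it does not stop we put $S_\delta(y):=0$.
\end{itemize}

The analysis rests on three lemmas. For $x,x'\in\ell^0$ we use the symmetric Bregman distance
\[
D(x,x'):=\sum_k\big(q'(x_k)-q'(x_k')\big)(x_k-x_k'),
\]
in which every summand is nonnegative. The first lemma turns \eqref{eq:vi}, which concerns the distance to $\xdag$, into an estimate for the distance between two points near $\xdag$, however close they are to each other.

\begin{lemma}\label{lem:key}
Let $x,x'\in\ell^0$ and $T=\supp x\cup\supp x'$. Suppose that $\omega$ satisfies
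\begin{equation}\label{eq:omega}
\varphi(\delta)+\varepsilon\,\#T+\|x-\xdag\|_1+\|x'-\xdag\|_1\le\omega\le\lambda\rho/3.
\end{equation}
Then
\[
\lambda^2\|x-x'\|_1^2\le9\,\big(\omega\Lambda D(x,x')+\Gamma^2\|A(x-x')\|^2\big).
\]
\end{lemma}

\begin{proof}
Average \eqref{eq:vi} over the two points $\xdag\pm g$. Since $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$, this gives
\begin{equation}\label{eq:sym}
\lambda\|g\|_1\le\sum_k(|g_k|-|\xdag_k|)_++\varphi(\|Ag\|)\qquad\mbox{for all } g\in\ell^1.
\end{equation}
We may assume $h:=x-x'\ne0$. We apply \eqref{eq:sym} to the rescaled difference $g=th$, where $t>0$ is defined by $\lambda t\|h\|_1=3\omega$. Then $g$ is supported in $T$, and $|g_k|\le\rho$ for all $k$.

Let $z_k=\max\{|x_k|,|x_k'|\}$. For $k\in T$,
\begin{equation}\label{eq:shift}
(|g_k|-|\xdag_k|)_+\le(|g_k|-z_k-\varepsilon)_++\varepsilon+|x_k-\xdag_k|+|x_k'-\xdag_k|.
\end{equation}
If $z_k>\rho$, the first term on the right vanishes. If $z_k\le\rho$, we use $(a-m)_+\le a^2/(4m)$ for $m>0$, then \eqref{eq:q2}, and finally $q''\ge q''(z_k)$ between $x_k$ and $x_k'$. This yields
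\[
(|g_k|-z_k-\varepsilon)_+\le\frac{t^2h_k^2}{4(z_k+\varepsilon)}\le\Lambda t^2q''(z_k)h_k^2\le\Lambda t^2\big(q'(x_k)-q'(x_k')\big)h_k.
\]
Now sum \eqref{eq:shift} over $T$. With \eqref{eq:concave} and \eqref{eq:omega}, inequality \eqref{eq:sym} becomes
\[
3\omega\le\Lambda t^2D(x,x')+\Gamma t\|Ah\|+\omega.
\]
One of the first two terms on the right is therefore at least $\omega$. In either case
\[
\omega^2\le t^2\big(\omega\Lambda D(x,x')+\Gamma^2\|Ah\|^2\big),
\]
and the claim follows from $\lambda\|h\|_1=3\omega/t$.
\end{proof}

The second lemma records consequences of the monotonicity of the subdifferential.

\begin{lemma}\label{lem:mono}
Let $\alpha>0$, $y,y'\in Y$ and $x=x_\alpha(y)$.
\begin{itemize}
\item[(a)] We have $\#\supp x\le s_\alpha(y)^2/\alpha^2$.
\item[(b)] For $x'=x_\alpha(y')$ we have $|s_\alpha(y)-s_\alpha(y')|\le\|y-y'\|$ and
\[
\|A(x-x')\|^2+\alpha\lambda D(x,x')\le\|y-y'\|^2.
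\]
\item[(c)] For $x'=x_{\alpha/2}(y)$ we have
\[
\|A(x-x')\|^2+\alpha\lambda D(x,x')\le s_\alpha(y)^2-s_{\alpha/2}(y)^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=y-Ax$. Minimality in the $k$th coordinate gives
\[
[A^*r]_k=\alpha\Big(\xi_k+\frac\lambda2q'(x_k)\Big),\qquad\xi_k\in\partial|\cdot|(x_k).
\]
If $x_k\ne0$, both terms have the sign of $x_k$, so $|[A^*r]_k|\ge\alpha$. As $\|A^*r\|_2\le\|r\|$, this proves (a). For a second minimizer $x'=x_{\alpha'}(y')$, put $r'=y'-Ax'$ and $h=x-x'$. Monotonicity of $\partial|\cdot|$ gives
\begin{equation}\label{eq:mono}
2\langle r/\alpha-r'/\alpha',Ah\rangle\ge\lambda D(x,x').
\end{equation}
If $\alpha'=\alpha$, we expand the square of $y-y'=(r-r')+Ah$ and obtain
\[
\|r-r'\|^2+\|Ah\|^2+\alpha\lambda D(x,x')\le\|y-y'\|^2,
\]
which proves (b). If $y'=y$ and $\alpha'=\alpha/2$, then $Ah=r'-r$, and \eqref{eq:mono} reads
\[
\alpha\lambda D(x,x')\le2\langle r-2r',r'-r\rangle=\|r\|^2-\|r'\|^2-3\|Ah\|^2.
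\]
This proves (c).
\end{proof}

We call a minimizer $x_\alpha(y)$ \emph{admissible} if
\[
y\in B_\delta(\xdag),\qquad\alpha\ge\frac\delta{4\Gamma},\qquad s_\alpha(y)\le5\delta.
\]
The residual and error estimates in the third lemma follow the usual pattern (cf.~\cite{HM12}).

\begin{lemma}\label{lem:adm}
\begin{itemize}\item[]
\item[(a)] For $y\in B_\delta(\xdag)$ and $\alpha>0$ we have $s_\alpha(y)\le\delta+2\alpha\Gamma$.
\item[(b)] An admissible minimizer $x$ satisfies $\|x-\xdag\|_1\le16\varphi(\delta)/\lambda$.
\item[(c)] Any two admissible minimizers $x,x'$ satisfy, for every $\alpha>0$,
\[
\|x-x'\|_1^2\le L(\alpha)^2\big(\|A(x-x')\|^2+\alpha\lambda D(x,x')\big),
\]
where $L(\alpha)^2:=9\lambda^{-4}\big(35\Lambda\varphi(\delta)/\alpha+\Gamma^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x=x_\alpha(y)$ and $s=s_\alpha(y)$ with $y\in B_\delta(\xdag)$. By $|q'|\le1$, \eqref{eq:vi}, the minimality of $x$ and \eqref{eq:concave},
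\[
\frac\lambda2\|x-\xdag\|_1\le\mathcal R(x)-\mathcal R(\xdag)+\varphi(s+\delta)\le\frac{\delta^2-s^2}{2\alpha}+\Gamma(s+\delta).
\]
The right-hand side must be nonnegative, which gives (a). For an admissible minimizer it is at most $2\Gamma\delta+6\Gamma\delta=8\varphi(\delta)$, which gives (b).

By Lemma~\ref{lem:mono}(a), an admissible minimizer has at most $400\Gamma^2$ nonzero components. By \eqref{eq:rho}, $400\Gamma^2\varepsilon=400\varphi(\delta)^2/\rho\le\varphi(\delta)$. Together with (b), this shows that two admissible minimizers satisfy \eqref{eq:omega} with $\omega=35\varphi(\delta)/\lambda$. Now (c) follows from Lemma~\ref{lem:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} and \eqref{eq:rho} hold, and let $S_\delta$ be the logarithmic elastic net with APC or ADP. Then, for all $y\in B_\delta(\xdag)$,
\begin{equation}\label{eq:three}
\|S_\delta(y)-\xdag\|_1\le\frac{16}\lambda\varphi(\delta),\quad
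\|AS_\delta(y)-y\|\le3\delta,\quad
\#\supp S_\delta(y)\le192\,\Gamma^2,
\end{equation}
and
\begin{equation}\label{eq:main}
\cond(S_\delta,\xdag)\le\frac{306}{\lambda^2}\,\frac{\varphi(\delta)}\delta\,\sqrt{\log\frac\rho\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Put $L_*:=36\lambda^{-2}\Gamma\sqrt\Lambda$. For $\alpha\ge\delta/(4\Gamma)$ we have $\varphi(\delta)/\alpha\le4\Gamma^2$, and hence
\begin{equation}\label{eq:Lstar}
L(\alpha)^2\le9\lambda^{-4}(140\Lambda+1)\Gamma^2\le L_*^2.
\end{equation}
For APC we have $\alpha=\delta/\Gamma$, so $s_\alpha\le3\delta$ on $B_\delta(\xdag)$ by Lemma~\ref{lem:adm}(a). All minimizers in question are thus admissible. Lemmas~\ref{lem:mono}(a) and~\ref{lem:adm}(b) give \eqref{eq:three}. Lemmas~\ref{lem:mono}(b) and~\ref{lem:adm}(c) give $\cond(S_\delta,\xdag)\le L_*$, which implies \eqref{eq:main}.

For ADP we abbreviate $x_j=x_{\alpha_j}$, $s_j=s_{\alpha_j}$ and $w_j=\theta_{j-1}-\theta_j$. Let $J\ge1$ be the integer with $2\Gamma\le2^J<4\Gamma$, and let $y\in B_\delta(\xdag)$. By Lemma~\ref{lem:mono}(c), $s_j(y)$ is nonincreasing in $j$. By Lemma~\ref{lem:adm}(a), $\theta_j(y)=0$ for $j\ge J$. So the weights $w_j(y)$ are nonnegative, vanish for $j>J$ and sum to one. If $w_j(y)>0$, then $s_j(y)<3\delta$ and $\alpha_j\ge\delta/(4\Gamma)$, so $x_j(y)$ is admissible. The first two bounds in \eqref{eq:three} follow by convexity. The third follows from Lemma~\ref{lem:mono}(a), since $\sum_{j\le J}9\cdot4^j\le12\cdot4^J\le192\Gamma^2$.

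Now let $y,y'\in B_\delta(\xdag)$. Summation by parts gives
\begin{equation}\label{eq:split}
\begin{split}
S_\delta(y)-S_\delta(y')={}&\sum_{j=0}^Jw_j(y)\big(x_j(y)-x_j(y')\big)\\
&+\sum_{j=0}^{J-1}\big(\theta_j(y)-\theta_j(y')\big)\big(x_{j+1}(y')-x_j(y')\big).
\end{split}
\end{equation}
Lemma~\ref{lem:mono}(b) shows that $|s_j(y)-s_j(y')|\le\|y-y'\|\le2\delta$. If $w_j(y)>0$, then $s_j(y')\le5\delta$, so $x_j(y')$ is admissible too. As for APC, the first sum in \eqref{eq:split} has norm at most $L_*\|y-y'\|$.

In the second sum, $|\theta_j(y)-\theta_j(y')|\le\|y-y'\|/\delta$. This difference vanishes unless one of $s_j(y)$, $s_j(y')$ is below $3\delta$. Hence only indices from
\[
I:=\{0\le j<J:\ s_j(y')\le5\delta\}
\]
contribute, and for these both $x_j(y')$ and $x_{j+1}(y')$ are admissible. Lemmas~\ref{lem:mono}(c) and~\ref{lem:adm}(c), the Cauchy--Schwarz inequality and telescoping yield
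\begin{align*}
\sum_{j\in I}\|x_{j+1}(y')-x_j(y')\|_1
&\le\sum_{j\in I}L(\alpha_j)\sqrt{s_j(y')^2-s_{j+1}(y')^2}\\
&\le5\delta\Big(\sum_{j<J}L(\alpha_j)^2\Big)^{1/2}.
\end{align*}
We have $\sum_{j<J}1/\alpha_j\le4\Gamma/\delta$ and $J\le\log_2(4\Gamma)\le\Lambda$. Therefore
\[
\sum_{j<J}L(\alpha_j)^2\le9\lambda^{-4}(140\Lambda+J)\Gamma^2\le L_*^2,
\]
and the second sum in \eqref{eq:split} has norm at most $5L_*\|y-y'\|$. Altogether $\cond(S_\delta,\xdag)\le6L_*$. This is \eqref{eq:main}, because $216\sqrt2<306$.
\end{proof}

\begin{example}\label{ex:rates}
With $\lambda=1/2$, $\rho=1$ and ADP, the method uses only $A$, $y$ and $\delta$. By Remark~\ref{rem:FG}, Theorem~\ref{thm:main} applies to it for every injective $A$ with $\|A\|\le1$, every $\xdag\in\ell^1$ and all small $\delta$. If $\varphi(t)=Ct^\kappa$ with $0<\kappa<1$, as under Assumption~\ref{ass:power}, then the error is $\mathcal O(\delta^\kappa)$ and
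\[
\cond(S_\delta,\xdag)=\mathcal O\big(\delta^{\kappa-1}\sqrt{\log(1/\delta)}\big)=\mathcal O\big(\Gamma\sqrt{\log\Gamma}\big).
\]
For a general $\varphi$ whose value at $\delta$ is known, the choice $\rho=400\lambda^{-2}\varphi(\delta)$ turns the logarithm in \eqref{eq:main} into $\log(400\lambda^{-2}\Gamma)$. In particular, the condition number then stays bounded as $\delta\to0$ if $\varphi$ is linear. For injective $A$ this covers all $\xdag\in\ell^0$ (cf.~\cite{FG18}).
\end{example}

\section{Comparison with $\ell^1$- and elastic-net regularization}\label{s4}

We return to problem \eqref{eq:en} under Assumption~\ref{ass:power}, where $\Gamma$ is a constant multiple of $\delta^{\kappa-1}$. Part (a) of that assumption makes $A$ injective, so \eqref{eq:en} has a unique minimizer for all $\alpha>0$ and $\beta\ge0$. We put
\[
\vartheta:=\min\{2\kappa,1\},\qquad\mbox{so that}\qquad\delta^{\vartheta/2-1}=\max\{\delta^{\kappa-1},\delta^{-1/2}\}\quad\mbox{for }\delta\le1.
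\]
In this section $c$ and $C$ denote positive constants that are independent of $\delta$, of the data and of $\beta$.

\begin{proposition}\label{pro:en}
Let Assumption~\ref{ass:power} hold with $\mu\ne\nu$, and let $0<\delta\le1$. Let $S_\delta(y)$ be the minimizer of \eqref{eq:en} with $\alpha=\delta^{2-\kappa}$ and a fixed $0<\beta\le\delta^{2-\vartheta}$. Then on $B_\delta(\xdag)$ the residual is at most $C\delta$ and the $\ell^1$-error is at most $C\delta^\kappa$, and
\[
\cond(S_\delta,\xdag)\le C\,\delta^{\kappa-1}\beta^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $y\in B_\delta(\xdag)$, $x=S_\delta(y)$, $h=x-\xdag$, $s=\|Ax-y\|$ and $n=\lceil\delta^{-1/(\mu+\nu)}\rceil$. The indices $2^i<k\le2^{i+1}$ contribute at most $C2^{i(\nu-\mu)}$ to $\sum_k|\xdag_k|\,\|f^{(k)}\|$. As $\mu\ne\nu$, it follows that
\[
\sum_{k\le n}|\xdag_k|\,\|f^{(k)}\|\le C\max\{1,n^{\nu-\mu}\}\le C\delta^{\vartheta-1}.
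\]
Splitting the sum $\sum_k\xdag_kh_k$ at $n$ and using Young's inequality, we get
\begin{align*}
\frac12\|\xdag\|_2^2-\frac12\|x\|_2^2&=-\sum_k\xdag_kh_k-\frac12\|h\|_2^2\\
&\le C\delta^{\vartheta-1}\|Ah\|+\frac12\sum_{k>n}|\xdag_k|^2\le C\delta^{\vartheta-1}(s+\delta).
\end{align*}
Proposition~\ref{pro:vi} and \eqref{eq:concave} give $\|h\|_1\le\|x\|_1-\|\xdag\|_1+C\delta^{\kappa-1}(s+\delta)$. Comparing the values of \eqref{eq:en} at $x$ and $\xdag$, we conclude that
\[
\frac12s^2+\alpha\|h\|_1\le\frac12\delta^2+C\delta(s+\delta).
\]
Hence $s\le C\delta$ and $\|h\|_1\le C\delta^\kappa$.

As in Lemma~\ref{lem:mono}, the optimality conditions give $\#\supp x\le s^2/\alpha^2\le C\delta^{2\kappa-2}$ and, for $x'=S_\delta(y')$,
\[
\|A(x-x')\|^2+\beta\|x-x'\|_2^2\le\langle y-y',A(x-x')\rangle.
\]
Thus $\|x-x'\|_2\le\|y-y'\|/(2\sqrt\beta)$. For $y'\in B_\delta(\xdag)$, the Cauchy--Schwarz inequality on $\supp x\cup\supp x'$ completes the proof.
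\end{proof}

The largest weight allowed here is $\beta=\delta^{2-\vartheta}$. Since $\kappa<\vartheta$, the choice $\beta=\alpha/\eta$ with a fixed $\eta>0$, which is the setting of \cite{CHZ17}, is also allowed for small $\delta$. The next theorem shows that both resulting bounds are sharp, even against a posteriori rules that know $\xdag$.

\begin{theorem}\label{thm:en}
For all $\mu>0$ and $\nu\ge1$ there are an injective operator $A:\ell^2\to\ell^2$ with non-closed range and an element $\xdag$ that satisfy Assumption~\ref{ass:power} and have the following property. Let $S_\delta(y)$ be the minimizer of \eqref{eq:en} with arbitrary parameters $\alpha(\delta,y)>0$ and $\beta(\delta,y)\ge0$. Suppose that one of the following conditions holds for all small $\delta$, with a constant $K>0$ or $\tau\ge1$:
\begin{itemize}
\item[(i)] $\|S_\delta(y)-\xdag\|_1\le K\delta^\kappa$ for all $y\in B_\delta(\xdag)$;
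\item[(ii)] $S_\delta$ is $\tau$-consistent at $\xdag$.
\end{itemize}
Then, for all small $\delta$,
\[
\cond(S_\delta,\xdag)\ge
\begin{cases}
c\,\delta^{2\kappa-2}&\mbox{in every case},\\
c\,\delta^{\kappa-1}\delta^{\vartheta/2-1}&\mbox{under (ii)},\\
c\,\delta^{\kappa-1}\delta^{\kappa/2-1}&\mbox{if $\alpha/\beta$ is a fixed constant},\\
\infty&\mbox{if }\beta\equiv0.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{The example.} For $i\ge0$ put
\[
u_i=\frac{e^{(4^i+1)}+e^{(4^i+2)}}{\sqrt2},\qquad v_i=\frac{e^{(4^i+1)}-e^{(4^i+2)}}{\sqrt2},
\]
and let $1/\sigma_i$ be the largest power of two dividing $i+1$. Then $1/\sigma_i\le4^i$, and each of the values $1,\frac12,\frac14,\dots$ is taken by infinitely many $\sigma_i$. Define
\[
Ae^{(4^i)}=4^{-i\nu}e^{(4^i)},\qquad Au_i=u_i,\qquad Av_i=\sigma_iv_i,
\]
and $Ae^{(k)}=e^{(k)}$ for the remaining $k$. The operator is self-adjoint and injective, it has norm one, and its range is not closed. For small $\sigma_i$, the columns $4^i+1$ and $4^i+2$ are almost equal. With $f^{(k)}=A^{-1}e^{(k)}$,
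\[
\sum_{k\le n}\|f^{(k)}\|\le n+\sum_{4^i\le n}(4^{i\nu}+2\cdot4^i)\le5n^\nu.
\]
So Assumption~\ref{ass:power} holds for $\xdag=\sum_{i\ge0}4^{-i\mu}e^{(4^i)}$. Problem \eqref{eq:en} splits into independent problems in one or two variables.

\emph{Bounds for the parameters.} Consider data $y\in B_\delta(\xdag)$ that agree with $A\xdag$ at all indices $4^i$, and let $x=S_\delta(y)$. At the index $k=4^l$, with $a=4^{-l\nu}$ and $t=4^{-l\mu}$, we have
\begin{equation}\label{eq:soft}
x_k=\frac{(a^2t-\alpha)_+}{a^2+\beta}.
\end{equation}
Put $M=(2K)^{1/\kappa}$ under (i) and $M=2\tau$ under (ii). For small $\delta$, let $l$ be maximal with $at\ge M\delta$. Then $at\le C\delta$, and we note that $t=(at)^\kappa$ and $a=(at)^{1-\kappa}$. Under (i) we have $|x_k-t|\le K\delta^\kappa\le t/2$. Under (ii) we have $a|x_k-t|\le\tau\delta\le at/2$. In both cases $x_k\ge t/2$, which by \eqref{eq:soft} means $2\alpha+\beta t\le a^2t$. Therefore
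\[
\alpha\le\bar\alpha:=C\delta^{2-\kappa}\qquad\mbox{and}\qquad\beta\le C\delta^{2-2\kappa}.
\]
Under (ii), formula \eqref{eq:soft} for $k=1$ also gives $\beta/(1+\beta)\le1-x_1\le\tau\delta$, so that $\beta\le2\tau\delta$ for small $\delta$.

In the first three cases of the theorem we thus have $\beta\le\bar\beta$, with $\bar\beta$ equal to $C\delta^{2-2\kappa}$, $C\delta^{2-\vartheta}$ and $C\delta^{2-\kappa}$, respectively. For small $\delta$ these numbers are at most one. In the fourth case $\bar\beta\in(0,1]$ may be chosen arbitrarily. It remains to prove
\begin{equation}\label{eq:enlow}
\cond(S_\delta,\xdag)\ge c\,\delta^{\kappa-1}\bar\beta^{-1/2}
\end{equation}
with $c$ independent of $\bar\beta$.

\emph{The test data.} Let $N=\lfloor\delta^2/(16\bar\alpha^2)\rfloor$, so that $N\ge c\delta^{2\kappa-2}$ for small $\delta$. Choose $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\bar\beta\le\sigma^2<4\bar\beta$, and a set $I$ of $N$ indices with $\sigma_i=\sigma$. Put
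\[
b=\frac\delta{2\sqrt N}\ge2\bar\alpha,\qquad\zeta=\frac{\sigma b}{16},\qquad y_\pm=A\xdag+\sum_{i\in I}(b\,u_i\pm\zeta v_i).
\]
These data are of the kind just considered, so their parameters satisfy $\alpha_\pm\le\bar\alpha$ and $\beta_\pm\le\bar\beta$. For $i\in I$, the component $pu_i+wv_i$ of $S_\delta(y_\pm)$ minimizes the strictly convex function
\[
\frac12(p-b)^2+\frac12(\sigma w\mp\zeta)^2+\sqrt2\,\alpha_\pm\max\{|p|,|w|\}+\frac{\beta_\pm}2(p^2+w^2).
\]
The point
\[
p_\pm=\frac{b-\sqrt2\,\alpha_\pm}{1+\beta_\pm},\qquad w_\pm=\pm\frac{\sigma\zeta}{\sigma^2+\beta_\pm}
\]
satisfies $p_\pm\ge b/8>b/16\ge|w_\pm|$. The function is smooth near this point and its gradient vanishes there, so the point is the minimizer. The numbers $w_+$ and $w_-$ have opposite signs and modulus at least $\zeta/(2\sigma)\ge\zeta/(4\bar\beta^{1/2})$. Consequently,
\[
\frac{\|S_\delta(y_+)-S_\delta(y_-)\|_1}{\|y_+-y_-\|}\ge\frac{N|w_+-w_-|}{2\zeta\sqrt N}\ge\frac{\sqrt N}{4\bar\beta^{1/2}}.
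\]
This proves \eqref{eq:enlow}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:en} is a worst-case statement, and its operator is not compact. The loss comes from strongly correlated columns, which is the situation the elastic net was designed for. One coefficient $\beta$ has to serve two purposes there. It must be small in order not to shrink the large components of $\xdag$, and it should be large in order to stabilize the many small components created by the noise. In \eqref{eq:pen} the curvature is instead adapted to the size of each component.
\end{remark}

\begin{remark}
If the numerator of \eqref{eq:cond} is measured in $\ell^2$, the two proofs above give the exact worst-case order $\max\{\delta^{\kappa-1},\delta^{-1/2}\}$ for the best data-consistent elastic net, again for $\mu\ne\nu$. For $\kappa<1/2$ this is smaller than \eqref{eq:main} by the logarithmic factor. For $\kappa>1/2$ it is still larger by a power of $\delta$. Our optimality claims concern the $\ell^1$-norm only.
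\end{remark}

\section{Optimality among data-consistent methods}\label{s5}

We now show that the logarithm in Theorem~\ref{thm:main} is not caused by the particular penalty. No structure is imposed on the methods, and they may depend on $A$ and $\varphi$ in any way. The proof averages over the edges of a discrete cube, a device familiar in metric geometry since Enflo's work \cite{Enf69}.

\begin{theorem}\label{thm:lower}
Let $\tau\ge1$, let $\varphi$ be an index function with $\Gamma(\delta)\to\infty$ as $\delta\to0$, and let $\delta_1>0$ satisfy $\Gamma(\delta_1)\ge2^{65\tau^2}$. Then there are noise levels $\delta_1>\delta_2>\dots\to0$ and a compact injective operator $A$ satisfying Assumption~\ref{ass:power}(a) with the following property. For any methods $S_{\delta_j}$, $j\in\N$, that are $\tau$-consistent on $\M_1(A,\varphi)$, there is one element $\xdag\in\M_1(A,\varphi)$ such that
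\[
\cond(S_{\delta_j},\xdag)\ge\frac1{128\,\tau}\,\Gamma(\delta_j)\sqrt{\log\Gamma(\delta_j)}\qquad\mbox{for all } j\in\N.
\]
\end{theorem}

\begin{proof}
Write $\varphi_j=\varphi(\delta_j)$ and $\Gamma_j=\Gamma(\delta_j)$. Choose the noise levels so that
\[
\delta_{j+1}\le\frac{\delta_j}{18\tau},\qquad\varphi_{j+1}\le\frac{\varphi_j}2,\qquad\Gamma_{j+1}\ge2\Gamma_j.
\]
Summing separately over $\delta_j\le t$ and over $\delta_j>t$, we obtain
\begin{equation}\label{eq:lac}
\sum_j\min\{\varphi_j,\Gamma_jt\}\le2\varphi(t)+2\Gamma(t)t=4\varphi(t)\qquad\mbox{for } t>0.
\end{equation}
Let $d_j=\lfloor\log_2\Gamma_j\rfloor$. Then $d_j\ge64\tau^2$ and $d_j\ge\log\Gamma_j$.

\emph{The operator.} We index the coordinates of $\ell^2$ by the disjoint union of the cubes $V_j=\{-1,1\}^{d_j}$. Let $Y$ be the orthogonal sum of the Euclidean spaces $\R^{d_j}\oplus\R^{V_j}$, and let the $j$th component of $Ax$ be
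\[
\Big(Q_jx,\ \frac8{\Gamma_j}\,(x_v)_{v\in V_j}\Big),\qquad\mbox{where}\quad Q_jx:=\frac{64\tau}{\Gamma_j\sqrt{d_j}}\sum_{v\in V_j}x_v\,v.
\]
Estimating $Q_j$ by its Hilbert--Schmidt norm and using $2^{d_j}\le\Gamma_j$, we see that the squared norm of the $j$th block is at most $(64\tau)^2/\Gamma_j+64/\Gamma_j^2$. This is at most one and tends to zero. Hence $A$ is compact with $\|A\|\le1$. The second components show that $A$ is injective and that Assumption~\ref{ass:power}(a) holds with $\|f^{(v)}\|=\Gamma_j/8$ for $v\in V_j$.

\emph{The solutions.} For any choice of vertices $v^j\in V_j$ put
\begin{equation}\label{eq:family}
\xdag=\sum_j\frac{\varphi_j}{32}\,e^{(v^j)}.
\end{equation}
By \eqref{eq:bfh} and \eqref{eq:lac}, this element belongs to $\M_1(A,\varphi)$. The $j$th component of $A\xdag$ is
\[
\Big(\frac{2\tau\delta_j}{\sqrt{d_j}}\,v^j,\ \frac{\delta_j}4\,e^{(v^j)}\Big).
\]

\emph{The choice of the vertices.} Suppose that $v^1,\dots,v^{j-1}$ have been chosen, and write $d=d_j$. For $v\in V_j$, let $y(v)\in Y$ have the same first $j-1$ components as $A\xdag$, the $j$th component $(2\tau\delta_jv/\sqrt d,\,0)$, and zeros afterwards. If $v^j=v$, then for every choice of the later vertices
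\begin{equation}\label{eq:near}
\|y(v)-A\xdag\|\le\frac{\delta_j}4+\sum_{i>j}\Big(2\tau+\frac14\Big)\delta_i\le\frac{\delta_j}4+\frac{9\tau}2\delta_{j+1}\le\frac{\delta_j}2.
\end{equation}
So consistency applies to $z(v):=S_{\delta_j}(y(v))$ for each $v\in V_j$. It gives $\|Q_jz(v)-2\tau\delta_jv/\sqrt d\|_2\le\tau\delta_j$, and hence
\[
\sum_{m=1}^dv_m[Q_jz(v)]_m\ge\tau\delta_j\sqrt d.
\]
Let $\mathbb E$ denote the average over $v\in V_j$. There is an index $m$ with $\mathbb E\,v_m[Q_jz(v)]_m\ge\tau\delta_j/\sqrt d$. Let $\tilde v$ be obtained from $v$ by changing the sign of $v_m$. Since $v\mapsto\tilde v$ is a bijection,
\[
\mathbb E\,v_m\big[Q_j\big(z(v)-z(\tilde v)\big)\big]_m=2\,\mathbb E\,v_m[Q_jz(v)]_m\ge\frac{2\tau\delta_j}{\sqrt d}.
\]
On the other hand, $|[Q_jh]_m|\le64\tau\|h\|_1/(\Gamma_j\sqrt d)$ for every $h\in\ell^1$. Therefore some vertex $v$ satisfies
\[
\|z(v)-z(\tilde v)\|_1\ge\frac{\Gamma_j\delta_j}{32},\qquad\mbox{whereas}\qquad\|y(v)-y(\tilde v)\|=\frac{4\tau\delta_j}{\sqrt d}\le\frac{\delta_j}2.
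\]
We put $v^j:=v$ and continue with $j+1$.

For the resulting element \eqref{eq:family}, estimate \eqref{eq:near} shows that the two data selected in step $j$ lie in $B_{\delta_j}(\xdag)$. Thus $\cond(S_{\delta_j},\xdag)\ge\Gamma_j\sqrt{d_j}/(128\tau)$ for every $j$, and the assertion follows from $d_j\ge\log\Gamma_j$.
\end{proof}

To combine the two bounds, define the optimal worst-case condition number
\[
\mathcal K_\tau(\delta,\varphi):=\sup_A\ \inf_{S_\delta}\ \sup_{\xdag\in\M_1(A,\varphi)}\cond(S_\delta,\xdag).
\]
Here $A$ runs through the operators from $\ell^2$ into Hilbert spaces with $\|A\|\le1$, and $S_\delta$ through the methods that are $\tau$-consistent on $\M_1(A,\varphi)$.

\begin{corollary}\label{cor:minimax}
Let $\tau\ge3$, and let $\varphi$ be an index function with $\Gamma(\delta)\to\infty$ as $\delta\to0$. For every $\delta$ with $\Gamma=\Gamma(\delta)\ge2^{65\tau^2}$,
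\[
\frac1{128\,\tau}\,\Gamma\sqrt{\log\Gamma}\ \le\ \mathcal K_\tau(\delta,\varphi)\ \le\ 306\,\Gamma\sqrt{\log(400\,\Gamma)}.
\]
The upper bound is attained by the logarithmic elastic net, whose error is at most $16\varphi(\delta)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\delta_1=\delta$, and Theorem~\ref{thm:main} with $\lambda=1$ and $\rho=400\varphi(\delta)$.
\end{proof}

Data consistency cannot be dropped from Theorem~\ref{thm:lower}. This follows from the recent solution of Ball's extension problem: \emph{there is a universal constant $C_0$ such that every $L$-Lipschitz map from a subset of a real Hilbert space into $\ell^1$ has a $C_0L$-Lipschitz extension to the whole space.} See Naor \cite{Nao26} for the target $L^1$, and \cite{OAI26} for the form stated here. None of the preceding results depends on this theorem.

\begin{proposition}\label{pro:ext}
For all $A,\lambda,\varphi$ as in Assumption~\ref{ass:basic} and all $\delta>0$ there is a method $S_\delta$, not necessarily data-consistent, such that every $\xdag\in\M_\lambda(A,\varphi)$ satisfies
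\[
\cond(S_\delta,\xdag)\le\frac{C_0}\lambda\,\Gamma,\qquad\sup_{y\in B_\delta(\xdag)}\|S_\delta(y)-\xdag\|_1\le\frac{2C_0+1}\lambda\,\varphi(\delta).
\]
\end{proposition}

\begin{proof}
Adding the inequalities \eqref{eq:vi} of two elements $x,z\in\M_\lambda(A,\varphi)$ and using \eqref{eq:concave}, we get
\[
\lambda\|x-z\|_1\le\Gamma\max\{\delta,\|A(x-z)\|\}.
\]
Let $\mathcal N$ be a maximal subset of $\M_\lambda(A,\varphi)$ whose distinct elements have images at distance at least $\delta$. The map $Az\mapsto z$ on $A\mathcal N$ is $(\Gamma/\lambda)$-Lipschitz, and we let $S_\delta$ be its extension. Given $\xdag$, there is $z\in\mathcal N$ with $\|A(z-\xdag)\|<\delta$. Then $\|z-\xdag\|_1\le\varphi(\delta)/\lambda$, and $\|S_\delta(y)-z\|_1\le2C_0\varphi(\delta)/\lambda$ for $y\in B_\delta(\xdag)$.
\end{proof}

\begin{remark}
The method of Proposition~\ref{pro:ext} is not explicit, and it depends on the whole class $\M_\lambda(A,\varphi)$. Its role is to show that the factor $\sqrt{\log\Gamma}$ is the price of fitting the data. Corollary~\ref{cor:minimax} refers to the classes defined by the variational inequality. We do not claim that the full factor is needed on the smaller classes of Assumption~\ref{ass:power}, for a method that knows the ordering of the coordinates.
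\end{remark}

\section{Conclusions}

The variational inequality that governs the accuracy of $\ell^1$-regularization also governs the attainable stability. In the worst case, $\ell^1$-regularization has no finite condition number, and the elastic net has one of order at least $(\varphi(\delta)/\delta)^2$. Replacing the quadratic term by \eqref{eq:pen} keeps convexity, the convergence rate and the finite support of the reconstructions. It lowers the condition number to the order that is optimal, in the worst case, among data-consistent methods, and for H\"older rates it does so with an a posteriori parameter choice. We have not tried to optimize the constants. It remains open whether the optimal order can be reached for all index functions by a single method that does not know $\varphi(\delta)$.

\begin{thebibliography}{99}

\bibitem{AHM14} S.~W.~Anzengruber, B.~Hofmann and P.~Math\'e, Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces, \emph{Appl. Anal.} 93 (2014), 1382--1400.

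\bibitem{BIJMN26} A.~Behrens, M.~Iske, M.~Jiang, P.~Maass and S.~Neumayer, A remark on an error analysis for classical and learned Tikhonov regularization schemes, arXiv:2604.00759 (2026).

\bibitem{BBH23} A.~Berk, S.~Brugiapaglia and T.~Hoheisel, LASSO reloaded: a variational analysis perspective with applications to compressed sensing, \emph{SIAM J. Math. Data Sci.} 5 (2023), 1102--1129.

\bibitem{BFH13} M.~Burger, J.~Flemming and B.~Hofmann, Convergence rates in $\ell^1$-regularization if the sparsity assumption fails, \emph{Inverse Problems} 29 (2013), 025013.

\bibitem{CHZ17} D.-H.~Chen, B.~Hofmann and J.~Zou, Elastic-net regularization versus $\ell^1$-regularization for linear inverse problems with quasi-sparse solutions, \emph{Inverse Problems} 33 (2017), 015004; arXiv:1604.03364.

\bibitem{CDPW22} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk, Optimal stable nonlinear approximation, \emph{Found. Comput. Math.} 22 (2022), 607--648.

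\bibitem{PNU23} P.~del Aguila Pla, S.~Neumayer and M.~Unser, Stability of image-reconstruction algorithms, \emph{IEEE Trans. Comput. Imaging} 9 (2023), 1--12.

\bibitem{Egg93} P.~P.~B.~Eggermont, Maximum entropy regularization for Fredholm integral equations of the first kind, \emph{SIAM J. Math. Anal.} 24 (1993), 1557--1576.

\bibitem{Enf69} P.~Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, \emph{Ark. Mat.} 8 (1969), 103--105.

\bibitem{FG18} J.~Flemming and D.~Gerth, Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), 85--94; arXiv:1701.03460.

\bibitem{HM12} B.~Hofmann and P.~Math\'e, Parameter choice in Banach space regularization under variational inequalities, \emph{Inverse Problems} 28 (2012), 104006.

\bibitem{JLS09} B.~Jin, D.~A.~Lorenz and S.~Schiffler, Elastic-net regularization: error estimates and active set methods, \emph{Inverse Problems} 25 (2009), 115022.

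\bibitem{Kol09a} V.~Koltchinskii, Sparse recovery in convex hulls via entropy penalization, \emph{Ann. Statist.} 37 (2009), 1332--1359.

\bibitem{Kol09b} V.~Koltchinskii, Sparsity in penalized empirical risk minimization, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 7--57.

\bibitem{MH21} P.~Miller and T.~Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, \emph{Numer. Math.} 149 (2021), 341--374.

\bibitem{Nao26} A.~Naor, De-H\"oldering factorization, arXiv:2609.07564 (2026).

\bibitem{OAI26} OpenAI, Metric Markov cotype two of $\ell_1$, preprint (2026), \url{https://github.com/openai/math}.

\bibitem{XCM12} H.~Xu, C.~Caramanis and S.~Mannor, Sparse algorithms are not stable: a no-free-lunch theorem, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 34 (2012), 187--193.

\bibitem{ZH05} H.~Zou and T.~Hastie, Regularization and variable selection via the elastic net, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 301--320.

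\end{thebibliography}

\end{document}
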